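# The Rate of Random Data Shuffling to Within Half a Batch: Arbitrary Codes, Many Workers and Small Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master node repeatedly splits $q$ data rows uniformly at random among $n$ workers. Each worker can store a fraction $\alpha$ of the data and does not know the next split. Lee, Lam, Pedarsani, Papailiopoulos and Ramchandran showed that, for large $q$ and $n$, a coded broadcast of about $1/\alpha-1$ batches of $q/n$ rows suffices. They asked for an information-theoretic lower bound. When caches may be coded, the known techniques lose a factor of about two for small $\alpha$.

We prove that every scheme, with arbitrary nonlinear storage and delivery, must broadcast at least
$$(1-o(1))\,\frac{1-\alpha}{\ln(1/(1-\alpha))}$$
batches on average. The bound holds as $n\to\infty$ with $\alpha$ bounded away from $1$, for independent rows that are uniform on an alphabet of size at most $\alpha n^{1/10}$. Under these assumptions, and for $q\ge 3^n$, it determines the optimal rate to within half a batch for every fixed $\alpha$, and to within a factor $1+o(1)$ when $\alpha\to0$. The proof resamples shuffles conditionally on the rounded posterior distributions of the individual rows. It does not cover long rows.

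## I. Introduction

Distributed learning algorithms often reassign the training data to the workers between passes, and the resulting traffic can dominate their running time. Lee et al. [1] showed that spare storage can be traded for a large reduction of this traffic. In their model, a master holds $q$ rows and each of $n$ workers has room for $s=\alpha q$ rows. Every iteration draws a fresh random partition of the rows into $n$ equal batches. Uncoded delivery costs $q(1-\alpha)$ rows per iteration. For large $q$, the coded shuffling theorem of [1] lowers this to
$$
R_c=\frac{q}{(np)^2}\Big((1-p)^{n+1}+(n-1)p(1-p)-(1-p)^2\Big),\qquad p=\frac{s-q/n}{q-q/n}.
$$
If $\alpha n\to\infty$ and $\alpha$ stays away from $1$, then $R_c=(1+o(1))\frac qn\frac{1-\alpha}{\alpha}$, so coding gains a factor of $\alpha n$.

How close this is to the best possible rate was left open in [1]. Later work on shuffling gave sharp answers mainly for worst-case shuffles and for caches that hold uncoded pieces of the data. A cache can, however, hold any function of the data. For such caches and small $\alpha$, the available arguments come from coded caching, and they leave room for a gain of about $2\alpha n$.

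In this paper we remove that factor of two for rows drawn from a small alphabet. The result covers the asymptotic regime of [1], in which $\alpha$ is constant and $n$ and $q$ grow, whenever the rows have fixed length and fixed finite precision.

### A. Overview of the Main Results

A toy example shows where the lower bound comes from. Suppose that a worker caches the rows $W_2$ and $W_3$. Consider two possible shuffles that both assign it $W_1$. The master serves it with $W_1+W_2$ in the first and with $W_1+W_3$ in the second. Each broadcast alone is independent of the cache, but together they reveal $W_2-W_3$, which is one row of information about the cache.

Informally, an observer who sees many broadcasts with repeated requests learns about one batch of the cache per broadcast, as long as the individual rows remain unpredictable. A cache holds only $\alpha n$ batches. If the rows stayed unpredictable until the broadcasts determined all of the data, then $\alpha n$ broadcasts would have to carry $q$ rows, which is the desired bound. But broadcasts may leak rows gradually, and a direct argument then loses a factor of two.

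We overcome this by choosing which shuffles the observer sees. From time to time, we record a rounded version of the observer's posterior distribution for each row. We then draw new shuffles as copies of old ones, conditioned on this record. Rows that have leaked make the copies less informative, which slows further leakage. For a small alphabet the record is short, so it hardly biases the requests of a typical worker.

The outcome is the following (informal) theorem.

**Theorem 1 (Limits of coded shuffling).** *Let $n\to\infty$, let $\alpha$ be bounded away from $1$, and let the rows be independent and uniform on an alphabet of size at most $\alpha n^{1/10}$. Then no scheme improves on uncoded shuffling by a factor larger than $(1+o(1))\,n\ln\frac1{1-\alpha}$.*

Since $\ln\frac1{1-\alpha}=\alpha+O(\alpha^2)$, this matches the gain $\alpha n$ of [1] as $\alpha\to0$. For fixed $\alpha$, a gap of at most half a batch remains, and we do not close it. The formal statement and its proof are in Sec. III-D.

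Sec. II discusses earlier work. Sec. III gives the model, a known scheme and the lower bound. Sec. IV lists open problems.

## II. Related Work

### A. Data Shuffling

Coded shuffling [1] builds on the coded caching scheme of Maddah-Ali and Niesen [2]. Attia and Tandon determined the optimal worst-case rate for two and three workers [3], and for workers without excess storage [4]. For uncoded storage, they determined it within a factor of $n/(n-1)$ in general [5], and Elmahdy and Mohajer [6] then found it exactly. Wan et al. [7] studied shuffling without a master under the same restriction on storage.

Our setting differs in two ways. We bound the average rate of a uniformly random shuffle, as in [1], and we put no restriction on the form of the caches.

### B. Converse Bounds for Coded Caching

Coded caches can be strictly better than uncoded ones [2], [8], so bounds for uncoded storage do not extend automatically. For unrestricted caches, the multiplicative gap in the caching problem was reduced from $12$ in [2] to $4$ by Ghasemi and Ramamoorthy [9], to $2.315$ by Wang, Saeedi Bidokhti and Wigger [10], and to $2.00884$ by Yu, Maddah-Ali and Avestimehr [11].

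The last of these is the closest earlier result. With $n$ users, $n$ files, a fixed cache fraction $\alpha$ and $n\to\infty$, Theorem 2 of [11] bounds the peak rate, in files, from below by
$$
\max_{j\in\mathbb N}\Big(j-\frac{j(j+1)}2\,\alpha\Big)=\frac1{2\alpha}-\frac12+O(\alpha). \tag{1}
$$
A second bound in [11] uses demands in which several users want the same file. It is tight for large libraries when the caches hold at least half of the library. The bounds of [11] hold for all file sizes, whereas ours needs short rows.

### C. Tools

Our proof borrows several ideas.

- Combining the broadcasts for many demands through the chain rule is standard in caching converses [2], [9]–[11].
- Conditionally independent copies underlie the non-Shannon inequalities of Zhang and Yeung [12] and of Dougherty, Freiling and Zeger [13].
- Revealing random coordinates in order to compare marginal and joint entropies is the pinning technique of Montanari [14] and of Raghavendra and Tan [15].
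- Our final recursion is modeled on the converse for priority encoding transmission by Albanese et al. [16].

The new ingredients are the conditioning on rounded posteriors and an arrangement of repeated requests that tolerates this conditioning.

## III. Limits of Coded Shuffling

### A. Setup and Notations

Logarithms are natural, and $[n]=\{1,\dots,n\}$. The rows $W=(W_1,\dots,W_q)$ are independent and uniform on an alphabet of size $A\ge2$, so each has entropy $B=\ln A$. For a tuple $S$ of indices, $W_S$ is the corresponding tuple of rows. We assume that $n$ divides $q$, and write $u=q/n$ and $\alpha=s/q$. A *shuffle* $D$ is a uniformly random ordered partition of $[q]$ into $n$ batches of size $u$, independent of $W$.

**Definition 1 (Scheme).** A scheme consists of caches $Z_1,\dots,Z_n$ and a broadcast $X=X(W,D)$ such that:

- each $Z_k$ is a function of $W$ with $H(Z_k)\le sB$;
- the rows of the $k$th batch are a function of $(Z_k,X,D)$.

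Its *rate* is $R=H(X\mid D)/B$.

The rate is at most the expected number of transmitted rows, provided that the message length is determined by $D$ or the code is prefix-free.

A protocol that runs over many iterations must also keep each worker's current batch in its cache, and must update each cache from what that worker has received. Let $R^\star$ be the least expected rate that such a protocol can sustain in every iteration. The next shuffle is independent of the earlier shuffles and of the protocol's random seeds. Once these are fixed, every iteration is a scheme in the sense of Definition 1. A lower bound for all schemes therefore applies to $R^\star$.

Throughout, $\alpha_0<1$ is a constant and $n\to\infty$. The parameters $q$, $s$ and $A$ may depend on $n$ in any way, subject to
$$
\alpha\le\alpha_0,\qquad A\le\alpha\,n^{1/10}. \tag{2}
$$
In particular, $\alpha\ge2n^{-1/10}$. For a random variable $C$, we denote the average uncertainty of a single row by
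$$
\bar H(C)=\frac1q\sum_{i=1}^qH(W_i\mid C).
$$

### B. A Shuffling Scheme

For comparison, we record the known upper bound of [1]. The short derivation below uses the placement of [2], applied to whole rows.

**Proposition 2.** *If (2) holds and $q\ge3^n$, then $R^\star\le(1+o(1))\,u\,\frac{1-\alpha}\alpha$.*

*Proof.* Identify the alphabet with $\mathbb Z_A$. Let $t=\lfloor\alpha n\rfloor-2$ and $c=\lceil q/\binom nt\rceil$. Label each row with a $t$-subset of $[n]$, using each label at most $c$ times. Worker $k$ permanently stores the rows whose labels contain $k$, and it also stores its current batch. This takes at most $tu+2^n+u\le s$ rows.

For a set $\mathcal I$ of $t+1$ workers and each $k\in\mathcal I$, list the rows of the $k$th new batch that have label $\mathcal I\setminus\{k\}$. For every $\mathcal I$, the master pads these lists with zeros and broadcasts their sum. Each worker in $\mathcal I$ stores all the lists except its own, so it can decode.

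The length of each list is hypergeometric, with mean and variance at most $c/n$. The longest list for $\mathcal I$ therefore has expected length at most $c/n+\sqrt c$. Since $c\ge(3/2)^n$, the rate is at most
$$\binom n{t+1}\Big(\frac cn+\sqrt c\Big)=(1+o(1))\,u\,\frac{n-t}{t+1}=(1+o(1))\,u\,\frac{1-\alpha}{\alpha}.\qquad\blacksquare$$

### C. Frames of Shuffles

The lower bound applies one scheme to many hypothetical shuffles. We arrange these shuffles so that different workers repeat their requests in different places.

Let $r=\lfloor\sqrt n\rfloor$, and let $b\ge2$ and $N>rb$ be integers. The set of *points* is $\Pi=[b]\times\mathbb Z_N$, and its size is $m=bN$. For $k\in[r]$ and $z\in\mathbb Z_N$, call $\{(a,z+ka):a\in[b]\}$ a *line of slope $k$*. The $N$ lines of each slope partition $\Pi$. We write $L(k,x)$ for the line of slope $k$ through the point $x$. Two distinct lines share at most one point, because $0<|(k-k')(a-a')|<N$ whenever $k\ne k'$ and $a\ne a'$.

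Requests are generated in two steps.

1. Each of the $rN$ lines $L$ receives an independent uniform tuple $S_L\in[q]^u$.
2. Given the tuples, each point $x$ independently receives an ordered partition $D_x$ into $n$ batches of size $u$. It is uniform subject to the following rule: for every $k\in[r]$, batch $k$ contains each index that occurs in $S_{L(k,x)}$ and in no $S_{L(k',x)}$ with $k'\neq k$.

The rule can be met, since it prescribes disjoint sets of size at most $u$. The construction is invariant under permutations of $[q]$, so each $D_x$ is distributed as a shuffle. Put
$$
G_x=\big((S_{L(k,x)})_{k\in[r]},\,D_x\big),\qquad G=(G_x)_{x\in\Pi}.
$$

**Definition 2 (Frame).** A frame is a family $F=(O_x)_{x\in\Pi}$ with $O_x=(G_x,X_x)$ and $X_x=X(W,D_x)$, where $G$ has the law above and is independent of $W$. We call $G$ the *requests* of $F$.

For $P\subseteq\Pi$, we write $O_P$, $G_P$ and $X_P$ for the subfamilies indexed by $P$.

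**Example 1.** Take $b=2$, $r=2$ and $N=5$. The ten points form a cycle whose edges are lines of slopes $1$ and $2$ in alternation. Worker $1$ requests the same tuple at both ends of each edge of slope $1$, and worker $2$ does so for slope $2$. Thus each worker repeats every request, but the two never repeat together.

An entry of $S_{L(k,x)}$ occurs in another tuple at $x$ with probability at most $ru/q=r/n$. Worker $k$ decodes the rows at all the remaining entries. Hence, in every frame,
$$
H(W_{S_{L(k,x)}}\mid Z_k,O_x)\le e_0:=uBr/n. \tag{3}
$$

### D. Main Results

**Theorem 3 (Lower bound on the shuffling rate).** *Under (2), every scheme satisfies*
$$
R\ \ge\ (1-o(1))\,\frac qn\cdot\frac{1-\alpha}{\ln\frac1{1-\alpha}}.
$$

The table shows the limiting values, in batches, for fixed $\alpha$ and a fixed alphabet.

| $\alpha$ | Caching bound (1) | Theorem 3 | Achievable for large $q$ |
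|---|---|---|---|
| $0.01$ | $49.5$ | $98.50$ | $99$ |
| $0.1$ | $4.5$ | $8.54$ | $9$ |
| $0.25$ | $1.5$ | $2.61$ | $3$ |

The argument behind (1) combines a single broadcast with the caches of many users. Ours compares one cache at a time with many broadcasts, chosen adaptively. It rests on three lemmas.

The first lemma says that a request which is nearly independent of the data and of the side information has nearly as much entropy as a fresh sample of rows.

**Lemma 4 (Nearly independent requests).** *Let $S$ be uniform on $[q]^u$, let $C$ be any finite random variable, and put $\iota=I(S;W,C)$. Let $U$ be uniform on $[q]^{mu}$ and independent of $(W,C,S)$. Then*
$$
H(W_S\mid C,S)\ \ge\ \frac1mH(W_U\mid C,U)-\frac{uB}m-2\iota-\sqrt{2Au\iota}.
$$

*Proof.* Write $S=(i_1,\dots,i_u)$, and define
$$C_l=(C,i_1,W_{i_1},\dots,i_{l-1},W_{i_{l-1}}),\qquad \iota_l=I(i_l;W,C_l).$$
The indices are mutually independent, so $\sum_l\iota_l=\iota$.

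Fix $l$. Let $\mu$ be the law of $(C_l,i_l,W_{i_l})$. Let $\nu$ be the law of $(C_l,i',W_{i'})$, where $i'$ is uniform and independent of $(W,C_l)$. By data processing, $d:=D_{\rm KL}(\mu\|\nu)\le\iota_l$.

Put $\xi(c,i,w)=-\ln\Pr(W_i=w\mid C_l=c)\ge0$. Then $\mathbb E_\nu\xi=\bar H(C_l)$. Also $\mathbb E_\nu\xi^2\le A$, because $y\ln^2y\le1$ on $[0,1]$. Since $\nu(i,w\mid c)=e^{-\xi}/q$, expanding $d$ gives
$$
H(i_l,W_{i_l}\mid C_l)-\ln q=\mathbb E_\mu\xi-d.
$$
For $\lambda>0$, the variational inequality for relative entropy and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
$$
-\lambda\,\mathbb E_\mu\xi\ \le\ d+\ln\mathbb E_\nu e^{-\lambda\xi}\ \le\ d-\lambda\bar H(C_l)+\lambda^2A/2.
$$
Optimizing over $\lambda$, we obtain
$$
H(i_l,W_{i_l}\mid C_l)-\ln q\ \ge\ \bar H(C_l)-\iota_l-\sqrt{2A\iota_l}. \tag{4}
$$

Next, $I(W;C_l\mid C)\le\iota+uB$. Together with subadditivity of entropy, this gives
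$$
mu\,\bar H(C_l)\ \ge\ H(W_U\mid C_l,U)\ \ge\ H(W_U\mid C,U)-\iota-uB. \tag{5}
$$
Finally, $H(W_S\mid C,S)\ge H(S,W_S\mid C)-u\ln q$, and the right side is the sum over $l$ of the left side of (4). The claim follows from (4), (5) and $\sum_l\sqrt{\iota_l}\le\sqrt{u\iota}$. ∎

The second lemma makes the toy example rigorous. It allows the frame to be correlated with the observer's earlier knowledge $Y$.

**Lemma 5 (A frame exposes the caches).** *Assume (2) and $R\le u/\alpha$. Let $b$ be fixed and $m=\Theta(\alpha n)$. Let $F$ be a frame with requests $G$, and let $Y$ be a finite random variable with $\Delta:=I(G;W,Y)=O(qAB)$. Let $U$ be uniform on $[q]^{mu}$ and independent of $(W,Y,F)$. Then*
$$
\frac1r\sum_{k=1}^rI(Z_k;F,U,W_U\mid Y)\ \ge\ H(W_U\mid Y,F,U)-\Big(\frac2b+o(1)\Big)muB.
$$

*Proof.* Put $\Gamma_k=H(W_U\mid Z_k,Y,F,U)\le muB$. We have
$$I(Z_k;U,W_U\mid Y,F)=H(W_U\mid Y,F,U)-\Gamma_k,$$
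so it suffices to prove
$$
\frac1r\sum_{k=1}^r\big(I(Z_k;F\mid Y)-\Gamma_k\big)\ \ge\ -\Big(\frac2b+o(1)\Big)muB. \tag{6}
$$
By (2), both $RB$ and $\Delta/m$ are $O(n^{1/10}uB)$.

*Step 1: a single point.* For $P\subseteq\Pi\setminus\{x\}$, define
$$
\psi_x(P)=H(O_x\mid Y,O_P)-H(G_x\mid G_P).
$$
For any set $P$ of points and any line $L$ disjoint from it, define $\iota(P,L)=I(S_L;W,Y,G_P)$.

Fix $x$, $k$ and $P\subseteq\Pi\setminus\{x\}$. Abbreviate
$$L=L(k,x),\quad S=S_L,\quad T=(Y,O_P),\quad T^-=(Y,O_{P\setminus L}),\quad \iota=\iota(P\setminus L,L).$$
Suppose that $P$ meets $L$, so that $T$ determines $S$. Applying (3) first at a point of $P\cap L$ and then at $x$, we get
$$
\begin{aligned}
H(O_x\mid T,Z_k)&\le H(O_x\mid T^-,Z_k,S,W_S)+e_0\\
&=H(O_x\mid T^-,Z_k,S)-I(O_x;W_S\mid T^-,Z_k,S)+e_0\\
&\le H(O_x\mid T^-,S)-H(W_S\mid T^-,Z_k,S)+2e_0.
\end{aligned} \tag{7}
$$

By construction, $H(G_x\mid G_P)$ equals a constant plus $u\ln q$ times the number of lines through $x$ that $P$ misses. Removing the points of $L$ from $P$ raises this number by exactly one, since the lines through $x$ meet only at $x$. Hence
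$$H(G_x\mid G_{P\setminus L})-H(G_x\mid G_P)=H(S).$$
Moreover, $O_x$ determines $S$, so $H(O_x\mid T^-,S)=H(O_x\mid T^-)-H(S\mid T^-)$. It follows that
$$
H(O_x\mid T^-,S)-H(O_x\mid T)=\psi_x(P\setminus L)-\psi_x(P)+I(S;T^-). \tag{8}
$$

We have $I(S;T^-)\le I(S;W,T^-,Z_k)=\iota$ and $H(W_U\mid T^-,Z_k,U)\ge\Gamma_k$. Combining (7), (8) and Lemma 4 with $C=(T^-,Z_k)$ gives
$$
I(Z_k;O_x\mid Y,O_P)\ \ge\ \frac{\Gamma_k}m-\mathcal E, \tag{9}
$$
where
$$
\mathcal E=\frac{uB}m+2e_0+3\iota+\sqrt{2Au\iota}+\psi_x(P\setminus L)-\psi_x(P).
$$
If $P$ misses $L$, we define $\mathcal E$ by the same formula, and it is then nonnegative.

*Step 2: a random order.* Give the points independent uniform labels $\theta_x\in[0,1]$, and let $P_x$ be the set of points whose labels are smaller than $\theta_x$. The labels only select an order for the chain rule, and in the rest of this proof $\mathbb E$ is an average over them. For every order,
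$$
I(Z_k;F\mid Y)=\sum_xI(Z_k;O_x\mid Y,O_{P_x}).
$$

Call $x$ *early* if $\theta_x\le1-1/b$. If $x$ is early and $P_x$ meets $L(k,x)$, we bound its term by (9). Otherwise we use that the term is at least $0\ge\Gamma_k/m-uB$. The second case has probability at most $2/b$.

To prove (6), it remains to show that the average of $\mathbb E[\mathcal E\,\mathbf 1\{x\text{ early}\}]$ over $x$ and $k$ is at most $o(uB)$. The first two terms of $\mathcal E$ are $o(uB)$. For the others, we condition on $\theta_x=\theta\le1-1/b$. Then $P_x$ contains each point other than $x$ independently with probability $\theta$.

*Step 3: the terms involving $\iota$.* For a fixed set $P$, the tuples of the lines that miss $P$ are independent of each other and of $G_P$. Therefore
$$
\sum_{L:\,L\cap P=\emptyset}\iota(P,L)\ \le\ I\big((S_L)_{L\cap P=\emptyset};W,Y\mid G_P\big)\ \le\ \Delta. \tag{10}
$$
Let $P'$ contain each point of $\Pi$ independently with probability $\theta$. For a line $L$ through $x$, the set $P_x\setminus L$ has the law of $P'$ conditioned on missing $L$. That event has probability $(1-\theta)^b\ge b^{-b}$.

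Averaging over $x$ and $k$ amounts to averaging over the $rN$ lines. By (10), the average of $\iota$ is thus at most
$$\frac{b^b\Delta}{rN}=O(n^{-2/5}uB).$$
By concavity and $A\le n^{1/10}$, the average of $\sqrt{2Au\iota}$ is $o(uB)$ as well.

*Step 4: the terms involving $\psi$.* Write $\psi_x=f_x-g_x$, where
$$
f_x(P)=H(X_x\mid G_x,Y,O_P),\qquad g_x(P)=I(G_x;Y,X_P\mid G_P).
$$
Then $0\le f_x(P)\le RB$ and $0\le g_x(P)\le I(G_x;W,Y\mid G_P)\le\Delta$. By the chain rule, $\sum_xg_x(P_x)\le\Delta$ for every order.

The set $P_x$ misses each of the $r$ lines through $x$ independently, with probability $\kappa=(1-\theta)^{b-1}\ge b^{-b}$. Let $\Lambda$ be the number of these lines that it misses, divided by $r\kappa$. Since $P_x\setminus L$ has the law of $P_x$ conditioned on missing $L$,
$$
\frac1r\sum_{k=1}^r\mathbb E\big[\psi_x(P_x\setminus L(k,x))-\psi_x(P_x)\big]=\mathbb E\big[(\Lambda-1)\,\psi_x(P_x)\big]. \tag{11}
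$$
We always have $|\Lambda-1|\le b^b$. By Hoeffding's inequality, $|\Lambda-1|>r^{-1/4}$ with probability at most $2\exp(-2b^{-2b}\sqrt r)$. Hence (11) is at most
$$
r^{-1/4}\big(RB+\mathbb E\,g_x(P_x)\big)+2b^b(RB+\Delta)\exp(-2b^{-2b}\sqrt r).
$$
Now integrate over $\theta$ and average over $x$. The average of $g_x(P_x)$ is at most $\Delta/m$, so the first summand contributes $O(n^{1/10-1/8}uB)$. The second is $o(uB)$, because $RB+\Delta=O(n^{11/10}uB)$. This proves (6). ∎

The third lemma produces the next frame. That frame carries little information about the data if many individual rows are already predictable.

**Lemma 6 (Resampling).** *Let $F^1,\dots,F^j$ be frames with requests $G^1,\dots,G^j$, and write $F^{<i}=(F^1,\dots,F^{i-1})$. Let $Y$ be a finite random variable that determines all $j$ frames. Let $\eta>0$ and $M=\lceil2A/\eta\rceil$. Then, on an extension of the probability space, there is a frame $F'$ with requests $G'$ such that*
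$$
I(W;F'\mid Y)\le\frac{q\bar H(Y)+\eta qB-H(W\mid Y)}j, \tag{12}
$$
$$
I(G';W,Y)\le\max_{i\le j}I(G^i;W,F^{<i})+qA\ln(M+1). \tag{13}
$$

*Proof.* Let $V$ be the array of the integers $\lceil M\Pr(W_l=w\mid Y)\rceil$, over all rows $l$ and symbols $w$. It is a function of $Y$, and $H(V)\le qA\ln(M+1)$.

Normalize the integers of row $l$ to a probability distribution. This distribution is pointwise at least $M/(M+A)$ times the posterior distribution of $W_l$ given $Y$. Bounding entropy by cross-entropy gives
$$H(W_l\mid V)\le H(W_l\mid Y)+\ln(1+A/M).$$
Since $A/M\le\eta/2\le\eta B$, we obtain $H(W\mid V)\le q\bar H(Y)+\eta qB$. The chain rule now gives
$$
\sum_{i=1}^jI(W;F^i\mid V,F^{<i})=H(W\mid V)-H(W\mid V,F^1,\dots,F^j)\le q\bar H(Y)+\eta qB-H(W\mid Y).
$$

Choose the index $i$ with the smallest summand. Put $C=(V,F^{<i})$, which is a function of $Y$. Draw $F'$ from the conditional law of $F^i$ given $(W,C)$, conditionally independently of $Y$. Then $(W,C,F')$ has the same law as $(W,C,F^i)$. In particular, $F'$ is a frame. Conditional independence gives
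$$
I(W;F'\mid Y)=H(F'\mid Y)-H(F'\mid W,C)\le I(W;F'\mid C)=I(W;F^i\mid C),
$$
which proves (12). It also gives
$$I(G';W,Y)=I(G';W,C)=I(G^i;W,C)\le I(G^i;W,F^{<i})+H(V),$$
which proves (13). ∎

*Proof of Theorem 3.* We may assume $R\le u/\alpha$, since otherwise the bound already holds.

*Parameters.* Fix $\varepsilon\in(0,1)$ and an integer $K\ge2$. Define the constants
$$
J=K^2,\qquad \eta=K^{-2},\qquad b=\Big\lceil\frac{8J}{\varepsilon(1-\alpha_0)^2}\Big\rceil.
$$
Put $\tau=(1+\varepsilon)\ln\frac1{1-\alpha}$, so that $\alpha\le\tau\le2\alpha/(1-\alpha_0)$. Let $N=\lceil\tau n/(Kb)\rceil$ and $m=bN$. By (2), $N>rb$ for large $n$, and
$$
\tau\le Km/n=(1+o(1))\,\tau. \tag{14}
$$
Finally, let $v=mu$ and $\chi=(1-1/q)^v$. By (14), $\chi^K\le e^{-\tau}$ and $\chi^K=(1-o(1))e^{-\tau}$.

*The observer.* Let $Y_0$ be constant, and let $F^1$ be a frame. Given $Y_{j-1}$ and $F^j$, draw $U^j$ uniformly from $[q]^v$, independently of everything so far, and set
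$$
Y_j=(Y_{j-1},F^j,U^j,W_{U^j}).
$$
If $j<J$, obtain $F^{j+1}$ from Lemma 6 with $Y=Y_j$.

We have $I(G^1;W,Y_0)=0$, and $J$ and $\eta$ are constants. Induction using (13) therefore shows that $I(G^j;W,Y_{j-1})=O(qAB)$ for all $j\le J$. Thus Lemma 5 applies to every frame. Define
$$
\sigma_j=\frac{H(W\mid Y_j)}{qB},\qquad
\varphi_j=\frac{I(W;F^j\mid Y_{j-1})}{qB},\qquad
\ell_j=\frac{H(W_{U^j}\mid Y_{j-1},F^j,U^j)}{qB}.
$$
Then $\sigma_0=1$ and $\sigma_j=\sigma_{j-1}-\varphi_j-\ell_j$.

*The storage constraint.* For every $k$, we have $I(Z_k;Y_J)\le H(Z_k)\le\alpha qB$. Expand the left side by the chain rule, average over $k\in[r]$, and apply Lemma 5 to each of the $J$ terms. This gives
$$
\sum_{j=1}^J\ell_j\le\alpha+\frac{Jm}n\Big(\frac2b+o(1)\Big)\le\alpha+\varepsilon(1-\alpha_0)\alpha
$$
for large $n$, where the second inequality uses (14) and the choice of $b$. Since $(1-\alpha)^\varepsilon\le1-\varepsilon\alpha$, the right side is at most $1-(1-\alpha)^{1+\varepsilon}=1-e^{-\tau}$. Hence
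$$
\sum_{j=1}^J\ell_j\le1-\chi^K. \tag{15}
$$
A given index occurs in $U^j$ and in none of $U^1,\dots,U^{j-1}$ with probability $\chi^{j-1}(1-\chi)$. Only such indices contribute to $\ell_j$, so
$$
0\le\ell_j\le\chi^{j-1}(1-\chi). \tag{16}
$$

*The information in the frames.* Let $h_l$ be the value of $\bar H$ when we condition on $(Y_{j-1},F^j)$, on the first $l$ indices of $U^j$, and on their rows. Then $qB\ell_j=\sum_{l=0}^{v-1}h_l$ and $h_v=\bar H(Y_j)$.

The next index reveals any given row with probability $1/q$, and otherwise does not increase its conditional entropy. Thus $h_{l+1}\le(1-1/q)h_l$, and
$$
qB\ell_j\ \ge\ h_v\sum_{l=1}^v(1-1/q)^{-l}=q\,\bar H(Y_j)\,\frac{1-\chi}\chi.
$$
Put $\beta=\chi/(1-\chi)$. Inequality (12) now gives
$$\varphi_{j+1}\le\frac{\beta\ell_j+\eta-\sigma_j}{j}.$$
Substituting this into $\sigma_{j+1}=\sigma_j-\varphi_{j+1}-\ell_{j+1}$ and dividing by $j+1$ yields
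$$
\frac{\sigma_{j+1}}{j+1}\ \ge\ \frac{\sigma_j}j-\frac{\beta\ell_j+\eta}{j(j+1)}-\frac{\ell_{j+1}}{j+1}. \tag{17}
$$

The first frame has $m$ broadcasts, and its requests are independent of $W$. Hence $\varphi_1\le mR/q$, and so $\sigma_1\ge1-mR/q-\ell_1$. Sum (17) over $1\le j<J$ and use $\sigma_J\le1$. We obtain
$$
\frac{mR}q\ \ge\ 1-\eta-\frac1J-\sum_{j=1}^Jw_j\ell_j,\qquad w_j=\frac1j+\frac\beta{j(j+1)}. \tag{18}
$$

*Optimization.* The weights $w_j$ are positive and decreasing. The upper bounds in (16) for $j\le K$ add up to exactly the right side of (15). The sum in (18) is therefore largest when those $K$ bounds are attained, which gives
$$
\sum_{j=1}^Jw_j\ell_j\le\sum_{j=1}^Kw_j\chi^{j-1}(1-\chi)=\sum_{j=1}^K\Big(\frac{\chi^{j-1}}j-\frac{\chi^j}{j+1}\Big)=1-\frac{\chi^K}{K+1}.
$$
It follows that $mR/q\ge\chi^K/(K+1)-2/K^2$. By (14) and $e^{-\tau}\ge(1-\alpha)(1-\alpha_0)^\varepsilon$,
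$$
\liminf_{n\to\infty}\ \frac Ru\cdot\frac{\ln\frac1{1-\alpha}}{1-\alpha}\ \ge\ \frac1{1+\varepsilon}\left(\frac{K(1-\alpha_0)^\varepsilon}{K+1}-\frac2{K(1-\alpha_0)}\right).
$$
Letting $K\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

**Corollary 7 (Small cache fractions).** *If (2) holds, $q\ge3^n$ and $\alpha\to0$, then*
$$
R^\star=(1+o(1))\,\frac q{\alpha n}=(1+o(1))\,R_c.
$$

This follows from Proposition 2 and Theorem 3, because $\ln\frac1{1-\alpha}=(1+o(1))\alpha$. In this regime, no code improves the leading constant of the rate in [1].

**Corollary 8 (Fixed cache fractions).** *Fix $\alpha\in(0,1)$ and the alphabet, and let $n\to\infty$ with $q\ge3^n$. Then*
$$
\frac1\alpha-\frac32-o(1)\ \le\ \frac{R^\star}{q/n}\ \le\ \frac1\alpha-1+o(1).
$$

The upper bound is Proposition 2. For the lower bound, the power series of the logarithm gives $\ln\frac1{1-\alpha}\le\frac{\alpha(2-\alpha)}{2(1-\alpha)}$. The constant in Theorem 3 is therefore at least
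$$\frac{2(1-\alpha)^2}{\alpha(2-\alpha)}\ \ge\ \frac{2-3\alpha}{2\alpha},$$
where the inequality holds because $4(1-\alpha)^2-(2-3\alpha)(2-\alpha)=\alpha^2$.

**Remark 1 (The cost of multicasting).** In [1], multicasting a row to all workers costs as much as $n/\gamma(n)$ unicasts, and coded shuffling lowers the total cost by a factor of about $\alpha\gamma(n)$. Under (2), Theorem 3 shows that a scheme which multicasts every message to all workers gains at most $(1+o(1))\,\gamma(n)\ln\frac1{1-\alpha}$.

**Remark 2 (The size of the alphabet).** Condition (2) allows only $O(\log n)$ bits per row. The main reason is the array $V$ in Lemma 6, which has $A$ entries per row. Theorem 3 therefore says nothing about the limit in which the row length tends to infinity first, which is the usual one in the caching literature. The theorem is also asymptotic, and the $o(1)$ term given by the proof decays very slowly.

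## IV. Conclusion

We proved a lower bound on the rate of random data shuffling that allows arbitrary storage and delivery functions, for many workers and a small row alphabet. With enough rows, it shows that the coded shuffling rate of [1] is asymptotically within half a batch of the optimum for every fixed cache fraction. It also shows that this rate is asymptotically optimal when the cache fraction vanishes subject to (2).

Three questions remain open. The first is whether the last half batch can be removed. Our observer reveals random rows, and later requests for those rows contribute nothing to the bound. The second is whether the result extends to long rows, which would require a replacement for the rounded posteriors. The third concerns caches too small for (2), such as those that hold only a bounded number of batches.
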